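# FilterSample: Optimal Mergeable Per-item Tail Quantiles from a Black-Box Filter and an Equality-Only Table

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SketchPolymer estimates per-item tail quantiles by filtering out rare items and hashing (item, value bucket) pairs into shared counters. We ask whether the shared counters are needed, or whether a good filter and a table of named items would do. Consider $N$ records and an item that carries a constant fraction of their $p$-th frequency moment, for fixed $1<p\le2$. On a single stream, a filter and a table need only polylogarithmic space. When summaries are merged, the optimal space for constant rank error is
$$N^{(1-1/p)^2+o(1)},$$
provided the filter is a black box with the CountSketch guarantee and the table tests identifiers only for equality. The lower bound holds with two distinct values and unlimited auxiliary memory. Its proof matches moments at every scale of the merge tree. A simple algorithm, FilterSample, attains the bound. For $p=2$ its exponent $1/4$ is also optimal among summaries that may hash identifiers but only compare values and do not know the merge tree.

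**KEYWORDS:** per-item quantiles, mergeable summaries, heavy hitters, lower bounds

## 1 INTRODUCTION

### 1.1 Background and Motivation

The measurements of one item are often collected in many places.

**Case 1: Replicated services.** A load balancer scatters one customer's requests over many servers. The customer may be the largest overall and still look ordinary to each server.

**Case 2: Network-wide monitoring.** Traffic to one destination crosses many switches. Its tail latency has to be read from their merged summaries.

There are two basic designs for per-item quantiles. The first keeps a table of identifiers with data attached to each, as SQUAD [2] does. The second is that of SketchPolymer, by Guo et al. [1]. Its *Early Filtration* screens items with a frequency sketch. Its *Value Splitting and Sharing* (VSS) rounds values to buckets and counts (item, bucket) pairs in shared counters. A table requires no rounding and does not mix the values of different items. This suggests a question.

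> Can a sufficiently good filter, placed in front of a table, replace the sharing of counters?

Filtration is meant to help when most records belong to rare items. We therefore ask for the quantiles of items that are frequent in the $\ell_p$ sense, $p>1$. Such an item may own only about $N^{1/p}$ of the $N$ records. The answer is yes for a single stream. Under merging it is no, for every $p\in(1,2]$, and we determine the exponent of the loss.

### 1.2 Our Proposed Solution

**Key Technique I: Filtering at every merge.** FilterSample samples records, and each merge retains those whose items the merged filter ranks highest. An item of frequency $N^{1/p}$ owns one record in every $N^{1-1/p}$. Roughly, a filter of size $K$ recognizes it once $K^{1/(p-1)}$ partial summaries remain. If each holds $S$ samples, the item is still represented when $S\,K^{1/(p-1)}\gtrsim N^{1-1/p}$.

**Key Technique II: Moment matching at every scale.** A table can do more than sample, since it can favor identifiers that it sees repeatedly. However, repeats measure the second and higher moments of an item's local density, while quantiles depend on the first. We build two input distributions whose higher-order effects cancel at every scale, up to a negligible remainder. What is left is the effect of one isolated record, which no table can tell from a record of a rare item.

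### 1.3 Key Contributions

- For equality-only tables of size $S$ with a black-box filter of size $K$, we prove $S\max(S,K)^{1/(p-1)}\ge N^{1-1/p-o(1)}$ (Theorem 3). This is the main result.
- FilterSample matches this trade-off for $K\ge S$ (Theorem 1). Methods with $\ell_1$ guarantees give space exponent $1-1/p$ here. FilterSample squares that exponent.
- Without a filter, mergeable equality-only tables need polynomial space even to estimate the frequency of an $\ell_p$-frequent item within a constant factor (Corollary 4).
- For $p=2$, hashing identifiers does not improve the exponent if values are only compared and the merge tree is unknown (Theorem 5).

The results are asymptotic, and we report no experiments.

## 2 PROBLEM STATEMENT AND RELATED WORK

### 2.1 Problem Statement

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $(e,t)$ | A record with item $e$ and value $t$ |
| $N$ | Known upper bound on the number of records |
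| $f_e(v)$ | Number of records of $e$ below node $v$ |
| $F_p(v)$ | $\sum_e f_e(v)^p$ |
| $K,\ S$ | Sizes of the filter and the table |

**Definition 1. Merge tree.** The records are the leaves of a binary tree, chosen independently of the algorithm's random bits. Each internal node computes its summary from those of its children. A *stream* is a tree in which each merge adds one record to the running summary. We omit the argument $v$ at the root.

**Definition 2. Filter.** A *$K$-filter* supplies, for every node $v$ and every item $e$ below it, an estimate $\tilde f_e(v)$ with
$$|\tilde f_e(v)-f_e(v)|\le E(v):=\|f(v)_{-K}\|_2/\sqrt K. \tag{1}$$
Here $f(v)_{-K}$ is the frequency vector without its $K$ largest entries.

CountSketch [5] is mergeable. With $O(K\log N)$ counters, it meets (1) on any fixed polynomial number of queries with probability $1-1/N$. For $1\le p\le 2$ we have the standard bound (see [13])
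$$E(v)\le z:=(F_p(v)/K)^{1/p}. \tag{2}$$
Indeed, the entries of $f(v)_{-K}$ are at most $z$, so their squares sum to at most $z^{2-p}F_p(v)=Kz^2$. The case $p=1$ is the error bound of Count-Min [6], which is SketchPolymer's filter.

**Definition 3. Table summary.** A table summary of size $S$ consists of a list of at most $S$ identifiers and a *state* of unlimited size. At a leaf, the list is $(e)$ and the state is $t$.

- The merge rule at $v$ sees the two states, the equality pattern of the concatenated lists, and the estimates $\tilde f(v)$ of the listed items. It outputs a state and the positions of at most $S$ entries to keep.
- The rule for a query $(e,w)$ sees $w$, the root's state, the list positions equal to $e$, and $\tilde f_e$.

The rules may share random bits and may depend on the tree and the node. They must work with every $K$-filter chosen independently of those bits.

Counters, timestamps and quantile sketches attached to entries are free in this model. Decisions based on the order or hash values of identifiers, or on the filter's internal counters, are excluded.

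**Per-item quantile estimation.** Fix $p\in(1,2]$ and $\theta,\varepsilon,w\in(0,1)$. An item $e$ is *frequent* if $f_e^p\ge\theta F_p$. A value $q$ is *correct* for $(e,w)$ if at most $(w+\varepsilon)f_e$ values of $e$ are less than $q$, and at least $(w-\varepsilon)f_e$ are at most $q$. For every input and every frequent item, the answer must be correct with probability at least $2/3$. A typical tail query has $w=0.99$ and $\varepsilon=0.001$. Hidden constants may depend on the fixed parameters.

### 2.2 Related Work

#### 2.2.1 Quantile Estimation

Aggregated quantiles have polylogarithmic mergeable summaries [4, 7], including for relative rank error [8]. Logarithmic value buckets appear in DDSketch [9]. The closest per-item result is SQUAD [2], which combines sampling with a table of sketches on one stream. Its space is inversely proportional to the item's share of the records, which gives $N^{1-1/p}$ in our setting. Konrad [10] studies a related streaming problem, reporting a frequent item together with data from its occurrences.

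#### 2.2.2 Frequency Estimation

Cold Filter [3] places a sketch in front of a second structure. The Misra–Gries and Space-Saving tables are mergeable and have $\ell_1$ guarantees [4]. On a stream, Jayaram, Woodruff and Zhou [11] obtain $\ell_p$ guarantees for $p\le2$ in polylogarithmic space by sampling and holding identifiers. They also show how locally frequent items can hide a globally frequent one from certain algorithms. Our decoys use the same idea.

#### 2.2.3 Lower Bounds for Merging

Feldman et al. [12] separate streaming from tree aggregation for specially constructed problems, and Price and Xun [14] do so for principal component analysis. Theorem 5 starts from a planting argument like that of [14] and uses Hellinger distance in the manner of [15]. Moment matching is a standard tool in property estimation [16, 17]. Our contribution is to iterate it along a merge tree, with limited table capacity playing the role of a small sample. We know of no earlier lower bound polynomial in $N$ for our problem.

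## 3 FILTERSAMPLE ALGORITHM

### 3.1 Baseline Solution

Since $F_p\ge F_1$, a frequent item owns an $\Omega(N^{1/p-1})$ fraction of the records. A uniform sample of $O(N^{1-1/p})$ records therefore solves the problem, and such a sample is mergeable. Almost all of it may be spent on rare items.

### 3.2 The FilterSample Algorithm

We rank samples by their estimated frequency, as CountSketch ranks its candidates [5]. Put $\kappa=\varepsilon/5$ and $n_0=100/\kappa^2$.

**Data structure.** There are buffers $0,1,\dots,\lceil\log_2N\rceil$, each holding at most $s$ records.

**Algorithm 1: Leaf.** For each $i$ independently, put the record in buffer $i$ with probability $2^{-i}$.

**Algorithm 2: Merge at $v$.** For each $i$, unite the two buffers numbered $i$. Keep the $s$ records $(e,t)$ with the largest $\tilde f_e(v)$, or all records if there are fewer. Break ties arbitrarily.

**Algorithm 3: Query $(e,w)$.** Take the largest $i\ge0$ with $2^{-i}\tilde f_e\ge2n_0$, or $i=0$ if there is none. Among the values of $e$ in buffer $i$, return the smallest $q$ such that at least a $w$ fraction of them are at most $q$.

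This is a table summary of size $O(s\log N)$. It only compares values and does not need to know the tree.

## 4 MATHEMATICAL ANALYSIS

We state the upper bounds and then the lower bounds. Appendix A contains all proofs.

### 4.1 Error Bound

**Theorem 1.** *Let $K\ge4/\theta$. For a suitable*
$$s=O\big(N^{1-1/p}K^{-1/(p-1)}+\log N\big),$$
*FilterSample answers a query for a frequent item correctly with probability at least $0.9$, for every merge tree and every $K$-filter. With CountSketch and $K=\Theta(N^{(1-1/p)^2})$, it uses $O(N^{(1-1/p)^2}\log N)$ words in total.*

The next theorem gives two points of comparison. Its second part is a routine use of CountSketch.

**Theorem 2.** *(a) On a stream, FilterSample solves the problem with $K=O(1)$ and $s=O(\log N)$.*

*(b) If the values lie in a known set of size $L\le N$, such as the buckets of VSS, then $O(L^2\log N)$ shared counters solve the problem on every merge tree.*

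### 4.2 Space Complexity

In this subsection we assume $\varepsilon<\min(w,1-w)$.

**Theorem 3.** *Fix $\eta>0$. For all large $N$, a table summary of size $S$ with a $K$-filter that solves the problem on all merge trees satisfies*
$$S\cdot\max(S,K)^{1/(p-1)}\ge N^{1-1/p-\eta}.$$
*This holds even if there are only two values and the filter never underestimates.*

By Theorems 1 and 3, the least possible $S+K$ is $N^{(1-1/p)^2+o(1)}$. They also determine the best division of memory. For $N^{(1-1/p)^2}\le K\le N^{(p-1)^2/p}$, the least table size is $N^{1-1/p+o(1)}/K^{1/(p-1)}$. On the same two-valued inputs, Theorem 2(b) needs only $O(\log N)$ counters.

**Corollary 4.** *Suppose a table summary without a filter estimates the frequency of each frequent item within a fixed factor, with probability $2/3$, on all merge trees. Then $S\ge N^{(1-1/p)^2-o(1)}$.*

Our last result moves the restriction from identifiers to values. A *comparison summary* holds $S$ words of $O(\log N)$ bits and at most $S$ input values. Identifiers are integers in $[N^3]$ and may be processed arbitrarily, with shared and private randomness. Values can only be compared and copied, and the answer must be a stored value. All leaves run one procedure, and all internal nodes run another. FilterSample with CountSketch is such a summary.

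**Theorem 5.** *For $p=2$, a comparison summary that solves the problem on all merge trees has $S=\Omega(N^{1/4}/\log^3N)$.*

## 5 CONCLUSION

On one stream, a filter and a table can replace shared counters. Under merging, a black-box filter and an equality-only table need space $N^{(1-1/p)^2+o(1)}$, and sampling with repeated filtration achieves it. Our hard inputs use balanced trees over polynomially many sites. For $1<p<2$, it remains open whether comparison summaries can lower the exponent by ordering or hashing identifiers.

## A PROOFS IN SECTION 4

### A.1 Proof of Theorem 1

Fix the filter and a frequent item $e$, and write $f=f_e$. By (2), the filter's error at the root is at most $f/(\theta K)^{1/p}\le f/2$. Hence the rate $\rho=2^{-i}$ chosen by the query satisfies $\rho f\le8n_0$, and either $\rho=1$ or $\rho f\ge n_0$.

**Most records have only good ancestors.** Call an internal node $v$ *good* if
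$$f_e(v)\ge\kappa f\,F_r(v)/F_r\qquad\text{for both }r=1\text{ and }r=p.$$
For each $r$, the maximal violating nodes have disjoint subtrees, so their values $F_r(v)$ sum to at most $F_r$. These subtrees therefore contain at most $\kappa f$ records of $e$. Let $G$ be the set of records of $e$ whose internal ancestors are all good. Then $|G|\ge(1-2\kappa)f$.

**Good nodes have few rivals.** A *rival* at $v$ is a record below $v$ whose item has estimate at least $\tilde f_e(v)$. This includes the records of $e$. Let $v$ be good and put $c=f_e(v)$, so that $F_p(v)\le cf^{p-1}/(\kappa\theta)$.

If $c\ge4E(v)$, every rival's item occurs at least $c/2$ times below $v$. The number of rivals is then at most
$$F_p(v)/(c/2)^{p-1}\le 2c^{2-p}f^{p-1}/(\kappa\theta)\le 2f/(\kappa\theta).$$
If $c<4E(v)$, then (2) gives $c^p<16F_p(v)/K$. Thus $c/f<\tau:=(16/(\kappa\theta K))^{1/(p-1)}$, and the number of rivals is at most $F_1(v)\le\tau F_1/\kappa$.

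Since $f^p\ge\theta F_1$, we have $F_1/f\le N^{1-1/p}/\theta$. In both cases there are at most $Vf$ rivals, where
$$V=(2+\tau N^{1-1/p})/(\kappa\theta).$$

Take $s=\lceil48n_0V+\log_2(100N)\rceil$. The number of sampled rivals at a good node is binomial with mean at most $s/6$. By the Chernoff bound it exceeds $s$ with probability at most $2^{-s}$. So, with probability at least $0.99$, every sampled record of $G$ reaches the root.

**The answer is correct.** Let $A_-$ and $A_+$ be the sets of records of $e$ whose values are, respectively, too small and too large to be correct. When these sets are nonempty, $|A_-|<(w-\varepsilon)f$ and $|A_+|<(1-w-\varepsilon)f$.

By Chebyshev's inequality, with probability at least $0.97$ the numbers sampled from $G$, $A_-$ and $A_+$ are all within $\kappa\rho f$ of their means. For $\rho=1$ this is certain. The root's buffer then holds $n\ge(1-3\kappa)\rho f$ records of $e$.

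An answer in $A_-$ would require at least $wn\ge(w-3\kappa)\rho f$ samples from $A_-$. There are at most $(w-4\kappa)\rho f$. The same argument with $1-w$ excludes $A_+$. The final space bound follows by substituting $K$. ∎

### A.2 Proof of Theorem 2

(a) Take $K\ge16/(\kappa^2\theta)$, so that $E(v)\le\kappa f/4$ everywhere by (2). Let $G$ consist of all but the first $\lfloor\kappa f\rfloor$ records of $e$. Their internal ancestors have $f_e(v)\ge\kappa f$, and hence at most $F_p/(\kappa f/2)^{p-1}\le2f/(\kappa\theta)$ rivals. Continue as in A.1 with $V=2/(\kappa\theta)$.

(b) Apply CountSketch to the pairs $(e,t)$ with $K=\lceil(L/(\kappa\theta))^2\rceil$. The vector of pair counts has $\ell_2$ norm at most $F_2^{1/2}\le F_p^{1/p}\le f/\theta$. So each of the $L$ counts of $e$ has error at most $\kappa f/L$, and each prefix sum has error at most $\kappa f$. Return the first value whose estimated prefix sum reaches $w$ times the estimated total. Its rank error is at most $2\kappa f$. ∎

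### A.3 Proof of Theorem 3

Put $J=\max(S,K)$ and suppose that $SJ^{1/(p-1)}<N^{1-1/p-\eta}$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm of a signed measure.

#### A.3.1 Parameters and weights

Let $R$ be the largest power of two with $4R^{2+3/(p-1)}\le N^\eta$. Fix a constant integer $H\ge2$ such that $R^H\ge N$ for all large $N$. Define:

- $M=JR^2$;
- $m$, the least power of two with $m^{p-1}\ge MR$;
- $B$, the least power of two with $B\ge mSR$;
- $d$, the least integer with $(mR^d)^{p-1}\ge BR$, and $C=R^d$.

Since $p\le2$, we have $MR\le m\le B$ and $d\ge1$. Minimality gives
$$BR\le4SJ^{1/(p-1)}R^{2+3/(p-1)}\le N^{1-1/p},\qquad mC\le R(BR)^{1/(p-1)}.$$
Hence $mCB\le(BR)^{p/(p-1)}\le N$, and $d\le H$.

**Lemma 6.** *For each $\xi>0$ there are a finite set $\Lambda\subset[0,1]$ and real weights $\lambda(z)$, depending only on $H$ and $\xi$, such that*
$$\sum_{z\in\Lambda}\lambda(z)z^k=\mathbf 1[k=1]\quad(0\le k\le H),\qquad 1<\sum_{z\in\Lambda}|\lambda(z)|z\le1+\xi.$$

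*Proof.* Take $z_i=i/H$ for $2\le i\le H$ and a small $z_1>0$. Let $L_1,\dots,L_H$ be the Lagrange basis polynomials of these points. Then $\sum_iL_i(0)z_i^k=\mathbf 1[k=0]$ for $0\le k<H$. Setting $\lambda(z_i)=L_i(0)/z_i$ and $\lambda(0)=-\sum_i\lambda(z_i)$ gives the identities.

As $z_1\to0$, we have $L_1(0)\to1$ and $L_i(0)\to0$ for $i\ge2$, which gives the upper bound. The identities for $k=1,2$ force a negative weight at a positive point, which gives the strict lower bound. ∎

For $u\in\Lambda^j$, write $\lambda(u)=\prod_i\lambda(u_i)$ and $\phi(u)=\prod_iu_i$. On $\Lambda^d$ the weights sum to zero. Splitting them by sign gives $\lambda=Z(\pi_+-\pi_-)$, where $\pi_\pm$ are probability distributions. Put $\mu_\pm=\mathbb E_{\pi_\pm}\phi$. Then
$$Z(\mu_+-\mu_-)=1,\qquad1<Z(\mu_++\mu_-)\le(1+\xi)^H.$$
Thus $Z\ge1$ and $0<\mu_-/\mu_+\le((1+\xi)^H-1)/2$. Choose the constant $\xi$ so that
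$$\mu_-/\mu_+\le\tfrac12\big(\min(w,1-w)-\varepsilon\big). \tag{3}$$
Since $d\le H$, both $\mu_+$ and $\mu_-$ are bounded below by a positive constant.

#### A.3.2 The two input distributions

The merge tree is complete and has $mCB$ leaves. A *cell* is a subtree with $B$ leaves. A *$j$-group* is a subtree with $R^j$ cells, for $0\le j\le d$. The $m$ different $d$-groups are called *blocks*.

For $u\in\Lambda^j$, a *$u$-pattern* in a $j$-group is a random set of cells, defined recursively. For $j=0$ it is the cell itself. For $j\ge1$, select each of the $R$ constituent $(j-1)$-groups independently with probability $u_j$. Then take the union of independent $(u_1,\dots,u_{j-1})$-patterns in the selected groups. The expected size is $R^j\phi(u)$.

An item *occupies* a set of cells if it has one record in each. A block contains four kinds of items.

1. **Anchors.** There are $M$ items that occupy all its cells.
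2. **Decoys.** For each $j<d$, each $j$-group and each $u\in\Lambda^j$, draw a number uniformly from $\{M+1,\dots,2M\}$. The group *owns* that many new items, each occupying its own $u$-pattern in the group.
3. **The target $x$.** In a block of sign $\pm$, draw $u\sim\pi_\pm$ and let $x$ occupy a $u$-pattern.
4. **Fillers.** New items, each occurring once, bring every cell to $B$ records.

Each cell is ordered uniformly at random. All random choices are independent, and only $x$ occurs in more than one block. A cell has $O(M)$ records that are not fillers, so it has at least $B/2$ fillers.

All values are $1$ in odd-numbered blocks and $2$ in even-numbered blocks. Under hypothesis $\mathcal H_1$, the odd blocks have sign $+$ and the even blocks have sign $-$. Under $\mathcal H_2$ the signs are reversed.

The filter's answers are the same under both hypotheses.

- At a node within a block, including the block's root, every estimate is the number of cells that the node's subtree meets.
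- At a node covering $k\ge2$ blocks, the estimate for $x$ is $kC(\mu_++\mu_-)/2+CR\sqrt k/4$. Every other estimate is $C$.

**Lemma 7.** *Under $\mathcal H_i$, with probability $1-o(1)$, these answers form a $K$-filter that never underestimates, $x$ is frequent, and the only correct answer to $(x,w)$ is $i$.*

*Proof.* Within a cell the estimates are exact. At a node covering $c$ cells of one block, all frequencies are at most $c$. The $M\ge2K$ anchors give $E(v)\ge c$, so (1) holds.

At a node covering $k\ge2$ blocks, the anchors give
$$E(v)\ge C\sqrt{(kM-K)/K}\ge CR\sqrt{k/2}.$$
This covers the items other than $x$, whose frequencies are at most $C$. The count $f_x(v)$ is a sum of $k$ independent variables in $[0,C]$, with mean $kC(\mu_++\mu_-)/2$. By Hoeffding's inequality, it deviates by more than $CR\sqrt k/4$ with probability at most $2\exp(-R^2/8)$. A union bound over fewer than $m\le R^H$ nodes proves the first claim.

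By Chebyshev's inequality, with probability $1-o(1)$ the blocks of sign $\pm$ contain $(1+o(1))mC\mu_\pm/2$ records of $x$. By (3), the fraction of its values that differ from $i$ is then below $\min(w,1-w)-\varepsilon$. This proves the last claim and shows that $f_x=\Theta(mC)$.

The fillers contribute at most $mCB\le(mC)^p/R$ to $F_p$. Anchors and decoys have $O(MmC)$ records in total and frequencies at most $C$. They contribute $O(MmC^p)=O((mC)^p/R)$. Hence $F_p=(1+o(1))f_x^p$. ∎

Draw the hypothesis uniformly and run the summary with the prescribed estimates. On the rare inputs where those are illegal, extend its rules arbitrarily. By Lemma 7, it identifies the hypothesis with probability at least $2/3-o(1)$. Fix its random bits so that this remains true. We will show that its output has almost the same law under both hypotheses.

#### A.3.3 Reduction to a single record

Fix a block. The *internal items* of a group are its fillers and the decoys owned by it or by groups inside it. They occur nowhere else. The *view* of a group is the summary at its root, with internal identifiers replaced by anonymous labels in order of first appearance. Other identifiers, including $x$, keep their names.

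This relabeling loses nothing that later equality tests or filter answers depend on. Moreover, the estimates within a block do not depend on the item. Renaming items therefore changes no decision made within a block.

**Lemma 8.** *Let $g$ be a $j$-group with $j<d$, and let $u\in\Lambda^j$. Fix any outcome for the numbers and cell sets of the decoys owned by groups strictly containing $g$. Let $\alpha$ be the law of the view of $g$ when $x$ is absent, and $\beta$ its law when $x$ occupies a $u$-pattern in $g$. Then $\|\beta-\alpha\|\le4/R^2$.*

*Proof.* Let $\beta'$ be the law in the second experiment when $x$ is relabeled as an internal item. Then $x$ is simply one more decoy of $g$ with pattern type $u$. So $\beta'$ is obtained like $\alpha$, except that the number of these decoys is uniform on $\{M+2,\dots,2M+1\}$. Thus $\|\beta'-\alpha\|\le2/M$.

Relabeling $x$ changes the view only if $x$ is in the list. Given the number of these decoys, they and $x$ are exchangeable, and at most $S$ of them are listed. So $x$ is listed with probability at most $S/M$, and $\|\beta-\beta'\|\le2S/M$. The total is at most $4S/M\le4/R^2$. ∎

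Let $\nu_0$ be the law of the *block's* view when $x$ is absent. Let $\nu[g,u]$ be its law when $x$ occupies a $u$-pattern in $g$ and no other cell. Put $\Delta[g,u]=\nu[g,u]-\nu_0$.

**Lemma 9.** *Let $g$ be a $j$-group with $1\le j\le d$, made of the $(j-1)$-groups $g_1,\dots,g_R$. For every $u\in\Lambda^{j-1}$,*
$$\Big\|\sum_{z\in\Lambda}\lambda(z)\Delta[g,(u,z)]-\sum_{i=1}^R\Delta[g_i,u]\Big\|=O(R^{-H-1}).$$

*Proof.* Condition on the numbers and cell sets of the decoys owned by $g$ or by groups containing it, and on all records outside $g$. These data have the same law in every experiment in the statement. Given them, the views of $g_1,\dots,g_R$ are independent, and the block's view is a fixed function of these views.

Let $\alpha_i,\beta_i$ be the laws from Lemma 8 for $g_i$ and $u$. When $x$ occupies a $(u,z)$-pattern in $g$, the tuple of views has law
$$\bigotimes_{i=1}^R\big(\alpha_i+z(\beta_i-\alpha_i)\big)=\sum_{A\subseteq[R]}z^{|A|}\,T_A.$$
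Here $T_A$ is the product with factor $\beta_i-\alpha_i$ for $i\in A$ and factor $\alpha_i$ otherwise. Lemma 8 gives $\|T_A\|\le(4/R^2)^{|A|}$ for every outcome of the conditioning.

The term $T_\emptyset$ is the law without $x$. Subtract it, multiply by $\lambda(z)$, and sum over $z$. By Lemma 6, the terms with $2\le|A|\le H$ vanish and each $T_{\{i\}}$ has coefficient one. The term $T_{\{i\}}$ is exactly the change caused by planting $x$ in $g_i$ alone. The remaining terms have total norm at most
$$\sum_z|\lambda(z)|\sum_{k>H}\binom Rk(4/R^2)^k=O(R^{-H-1}).$$
Applying the fixed function and averaging over the conditioning cannot increase this norm. ∎

**Lemma 10.** *Write $\Delta[g]$ for the case of a single cell $g$. Then $\sum_g\|\Delta[g]\|\le4S/B$, where the sum is over the cells of the block.*

*Proof.* To plant $x$ in $g$ alone, generate the block without $x$ and rename a uniformly random filler of $g$. The block's view changes only if that filler is in the block's list. Let $Y_g$ count the fillers of $g$ in that list. The view changes with probability at most $2\mathbb EY_g/B$, so $\|\Delta[g]\|\le4\mathbb EY_g/B$. Finally, $\sum_gY_g\le S$. ∎

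#### A.3.4 Completing the proof

For $0\le j\le d$, define
$$W_j=\sum_{j\text{-groups }g}\ \sum_{u\in\Lambda^j}\lambda(u)\,\Delta[g,u],$$
where $g$ ranges over the groups of the fixed block. Lemma 10 gives $\|W_0\|\le4S/B\le4/(mR)$. There are at most $C$ groups at each level, and $\sum_u|\lambda(u)|=O(1)$. Lemma 9 and the bound $mC\le R^H$ therefore give
$$\|W_j-W_{j-1}\|=O(CR^{-H-1})=O(1/(mR)).$$
As $d\le H$, it follows that $\|W_d\|=O(1/(mR))$.

Let $\nu_\pm$ be the law of the block's view when the block has sign $\pm$. Then $W_d=Z(\nu_+-\nu_-)$ with $Z\ge1$, so
$$\|\nu_+-\nu_-\|=O(1/(mR)). \tag{4}$$
This holds for each of the $m$ blocks. Under either hypothesis their views are independent, and the output is the same function of them. The two output laws are thus within $O(1/R)=o(1)$ of each other. The summary identifies the hypothesis with probability at most $1/2+o(1)$, a contradiction. ∎

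### A.4 Proof of Corollary 4

Let $\Gamma\ge1$ be the approximation factor, and suppose $S^{p/(p-1)}<N^{1-1/p-\eta}$. Use the construction of A.3 with $K=1$, choosing $\xi$ so that $\mu_+/\mu_->2\Gamma^2$. Compare the input in which all blocks have sign $+$ with the input in which all have sign $-$.

As in Lemma 7, with probability $1-o(1)$ the target is frequent and $f_x=(1+o(1))mC\mu_\pm$. A factor-$\Gamma$ estimate therefore distinguishes the two inputs. This contradicts (4). ∎

### A.5 Proof of Theorem 5

Let $n=2^\ell$ be the largest power of two with $n^2\le N$. Let $B$ be the largest power of two with $B\le n/\ell$. Take a complete tree with $n$ cells of $B$ leaves each. Give the leaves independent uniform identifiers from $[N^3]$. Every item has a single value, which increases with its identifier.

To *plant* $x$ in a cell, overwrite a uniformly random leaf of the cell with $x$. The input plants one uniform $x$ in all cells. With probability $1-o(1)$, the other identifiers are distinct and differ from $x$. Then $x$ is frequent, and a correct answer requires the root to store a value copied from a planted leaf.

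Fix the shared random bits. A summary, including its values, is described by $b=O(S\ell)$ bits. We measure height above the cells. Let $\alpha_k$ and $\beta_k$ be the laws of a height-$k$ summary when no cell and every cell is planted, respectively. These laws do not depend on the node, because all nodes run the same procedures.

Write $\delta_k=\|\sqrt{\beta_k}-\sqrt{\alpha_k}\|_2$. Subadditivity of squared Hellinger distance and data processing give $\delta_k^2\le2^k\delta_0^2$. Let $Y$ be the summary of an unplanted cell with identifiers $e_1,\dots,e_B$. Convexity of relative entropy and independence give
$$\mathbb E_x\delta_0^2\le\mathbb E_x\mathrm{KL}(\beta_0\|\alpha_0)\le\frac1B\sum_{j=1}^BI(Y;e_j)\le\frac bB.$$

Consider cell $i$ in a subtree of height $h$, and plant $x$ in exactly the cells below its height-$k$ ancestor. Let $r_h(i,k)$ be the probability that the value planted in cell $i$ survives to height $h$. Put
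$$Q_h=\sum_ir_h(i,0),\qquad A_h=\sum_ir_h(i,h).$$
Planting a uniform $x$ in one cell does not change the input law, and the planted position is independent of the resulting input. Hence $\mathbb E_xQ_h\le S/B$. By Markov's inequality, at least $80\%$ of all $x$ satisfy
$$\delta_0^2\le10b/B,\qquad\max_hQ_h\le Q:=10(\ell+1)S/B.$$
Fix such an $x$.

Passing from $r_h(i,k)$ to $r_h(i,k+1)$ changes the law of one sibling's summary from $\alpha_k$ to $\beta_k$. So these two probabilities are $\sum_y\alpha_k(y)\psi(y)$ and $\sum_y\beta_k(y)\psi(y)$ for the same function $\psi$. The value must first survive to height $k$, independently of the sibling, so $0\le\psi\le r_k(i,k)$. The triangle inequality in $\ell_2$ gives
$$\sqrt{r_h(i,k+1)}\le\sqrt{r_h(i,k)}+\delta_k\sqrt{r_k(i,k)}.$$
Sum over $k<h$ and take the $\ell_2$ norm over the $2^h$ cells. Over these cells $\sum_ir_k(i,k)=2^{h-k}A_k$, and therefore
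$$\sqrt{A_h}\le\sqrt Q+2^{h/2}\delta_0\sum_{k<h}\sqrt{A_k}. \tag{5}$$

We may assume $B\ge40b\ell^2$, since otherwise the theorem already holds. Let $2^{h^*}$ be the largest power of two not exceeding $B/(40b\ell^2)$. For $h\le h^*$ we have $h2^{h/2}\delta_0\le1/2$, so (5) gives $A_h\le4Q$ by induction.

A planted value at the root must pass through one of the $n/2^{h^*}$ nodes of height $h^*$. This happens with probability at most
$$4Qn/2^{h^*}=O(S^2\ell^6/n).$$
Averaging over $x$ and the shared bits, the success probability is at most $0.2+O(S^2\ell^6/n)+o(1)$. It must be at least $2/3-o(1)$. Hence $S=\Omega(\sqrt n/\ell^3)=\Omega(N^{1/4}/\log^3N)$. ∎
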